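# Tractable Max-Affine Estimators That Adapt to the Regression Function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Lipschitz convex regression under an unknown subgaussian design of intrinsic dimension $d_{\mathcal X}$ in $\mathbb R^d$. Balázs (2022) gave a tractable max-affine estimator with squared error $\tilde O(n^{-2/(2+d_{\mathcal X})})$, a bound which does not improve for simple regression functions. We construct a max-affine estimator, computable in polynomial time for every fixed $d$, whose error is at most of the order of the geometric mean of two quantities. The first is the worst-case rate $\tilde O(\min\{n^{-2/(2+d_{\mathcal X})},n^{-4/(4+d)}\})$. The second is the error of an oracle which selects the best hyperplanes below the regression function. For a maximum of $K$ hyperplanes this gives $\tilde O(n^{-1/(2+d_{\mathcal X})}\sqrt{K/n})$. Under the hypergraph planted clique conjecture, no polynomial-time method improves this exponent in all fixed dimensions.

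## 1 INTRODUCTION

In convex regression, a convex function $f_*$ is estimated from $n$ noisy values at random points, usually by a *max-affine* function, the maximum of finitely many hyperplanes. Two kinds of structure can make the task easier: the covariates may have low intrinsic dimension, or a few hyperplanes may describe $f_*$ well.

Balázs (2022, Theorem 4.1) showed that a tractable estimator can exploit the first kind. The second kind can be exploited by model selection over max-affine classes, which pays only $\tilde O(K/n)$ for $K$ hyperplanes (Han and Wellner, 2016, Section 4), but no efficient algorithm is known for that. This paper asks how much of the second gain is available in polynomial time when the design is arbitrary.

### 1.1 Contribution of the paper

Let $d_\circ=\min\{d_{\mathcal X},d/2\}$. The main result (Theorem 4.1) shows that a single max-affine estimator has squared error $\tilde O(n^{-2/(2+d_\circ)})$ on every problem, and at the same time
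$$\tilde O\Big(n^{-1/(2+d_\circ)}\,\inf_{K,h}\big\{\|f_*-h\|_\mu+\sqrt{K/n}\big\}\Big),$$
where $h\le f_*$ ranges over maxima of $K$ hyperplanes. Thus $d_{\mathcal X}$ is lowered to $d_\circ$ in the bound of Balázs (2022), and one of the two factors $n^{-1/(2+d_\circ)}$ is replaced by the oracle error. The replacement is the main contribution. It makes the rate faster than $\sqrt{K/n}$ in every dimension whenever $f_*$ has $K$ pieces.

The estimator takes time $n^{O(d^2)}$, whereas that of Balázs (2022) is polynomial in both $n$ and $d$. Theorem 5.1 gives two lower bounds, each conditional on a standard hardness assumption. The first shows that the remaining factor $n^{-1/(2+d_\circ)}$ cannot be improved in general. The second shows that time polynomial in both $n$ and $d$ permits no gain in the exponent from a small $K$.

### 1.2 Related literature

For full-dimensional designs the minimax rate is $n^{-4/(4+d)}$. Least squares over max-affine classes of suitable size attains it up to logarithms (Balázs et al., 2015), while least squares over all Lipschitz convex functions misses it for $d\ge4$ (Kur et al., 2020; Wang, 2026). Balázs (2026) removed the need to know the Lipschitz constant, keeping the Lipschitz regression rate in the intrinsic dimension.

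The closest positive result is due to Kur and Putterman (2022). For a known design with density bounded above and below on a convex body, they attain $\tilde O(n^{-4/(4+d)})$ in time $n^{O(d)}$ by imposing a constraint on each of many simplices. Their method also adapts to max-affine functions, but it pays for the simplices of a triangulation, and $K$ hyperplanes can require order $K^{\lceil d/2\rceil}$ of these. Ghosh et al. (2019) obtain parametric guarantees by alternating minimization, under conditions on the design and on the geometry of the pieces.

The estimator combines several known tools. Its confidence band inverts multiscale tests, as in Dümbgen (2003) and Datta et al. (2024), over a rich family of regions, as in Kur and Putterman (2022). Its online stage is defensive forecasting with second-guessing experts (Chernov et al., 2010), and treats hyperplanes much as Winnow treats the literals of a disjunction (Littlestone, 1988). Its last stage is greedy submodular maximization (Nemhauser et al., 1978).

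Pananjady and Samworth (2022) used hypergraph planted clique to limit efficient adaptation in isotonic regression with unknown permutations. The reductions here use the rejection kernel idea (Ma and Wu, 2015; Brennan et al., 2018) and the encoding of local predicates by Daniely and Vardi (2021).

## 2 PROBLEM SETTING

Write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and let $\|\cdot\|$ be the Euclidean norm. In Theorem 4.1 and its proof, $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only, while $c_d,C_d>0$ depend only on $d$. The notation $\tilde O(\cdot)$ also hides logarithms and fixed problem parameters, including $d$.

### 2.1 Convex regression

Let $\mathcal F_L$ be the class of convex $L$-Lipschitz functions on $\mathbb R^d$. The data $(x_i,y_i)$, $i\in[n]$, are i.i.d. from $\mu$, with $y_i=f_*(x_i)+\xi_i$ and $f_*\in\mathcal F_L$. For some $\rho,\sigma>0$,
$$\mathbb E\big[e^{\|x-\mathbb Ex\|^2/\rho^2}\big]\le2,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E\big[e^{\xi^2/\sigma^2}\mid x\big]\le2. \tag{1}$$
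These conditions imply $\mathbb E[e^{a\xi}\mid x]\le e^{a^2\sigma^2}$ for all $a\in\mathbb R$. The error of $f$ is $\|f-f_*\|_\mu^2=\mathbb E|f(x)-f_*(x)|^2$.

It suffices that $f_*$ be convex and $L$-Lipschitz on a convex set containing the support, since it then extends to $\mathbb R^d$. Balázs (2022) states the condition on a set which contains the sample with high probability, but also uses it on the whole support (Lemma A.1 there).

Discarding one observation if necessary, let $n=2m\ge4$. Fix $\gamma\in(0,1)$ and put $\Lambda=\ln(n/\gamma)$, $\mathcal X_n=\{x_1,\dots,x_n\}$ and $I=\{m+1,\dots,n\}$. For $u,v\in\mathbb R^m$, let $\langle u,v\rangle_m=\frac1m\sum_{t\in[m]}u_tv_t$, with norm $\|\cdot\|_m$. Inside these expressions a function stands for its values at $x_1,\dots,x_m$.

### 2.2 Max-affine functions and regions

Let $\mathcal H_K$ consist of the maxima of at most $K$ affine functions with slopes of norm at most $L$.

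A *region* is either an intersection of $d+1$ closed halfspaces or a set $\{q\le0\}$, where $q$ is a polynomial of degree at most two. Let $\mathcal S$ be the family of index sets $\{i\in[n]:x_i\in Q\}$ over all regions $Q$. Sauer's lemma gives $|\mathcal S|\le n^{O(d^2)}$. The family can be listed in time $n^{O(d^2)}$ by extending linear and quadratic sign patterns one point at a time with linear programming.

### 2.3 Intrinsic dimension of the data

Let $\rho_n$ be the largest distance of a covariate from the sample mean, and let $N(\mathcal X_n,\epsilon)$ be the $\epsilon$-covering number of $\mathcal X_n$. We assume that, almost surely,
$$N(\mathcal X_n,\epsilon)\le\max\big\{1,\ (3\max\{\rho_n,\rho\}/\epsilon)^{d_{\mathcal X}}\big\}\qquad\text{for all }\epsilon>0. \tag{2}$$
The box dimension of Balázs (2022, Section 2.4) uses $\rho_n$ alone, so it satisfies (2).

## 3 THE PROPOSED ALGORITHM

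The estimator takes $L$ and a scale $b>0$ as inputs. Section 4.3 explains how to choose $b$ from data.

The first stage builds a confidence band from the responses indexed by $I$. Let $\mathcal C$ be the set of $f\in\mathcal F_L$ such that $|f(x_n)-y_n|\le b/2$ and
$$\Big|\sum_{i\in S\cap I}\big(f(x_i)-y_i\big)\Big|\le d\,b\sqrt{|S\cap I|}\qquad\text{for all }S\in\mathcal S. \tag{3}$$
The band has upper edge $U=\sup_{f\in\mathcal C}f$, which belongs to $\mathcal F_L$, and width $\omega=U-\inf_{f\in\mathcal C}f$.

The second stage forecasts $y_1,\dots,y_m$ in turn, with values in $T=[y_n-2b,y_n+2b]$. It uses the dictionary
$$\mathcal A=\Big\{x\mapsto y_n+c+a^\top(x-x_n):\ a\in\tfrac{L}{n\sqrt d}\mathbb Z^d,\ \|a\|\le L,\ c\in\tfrac bn\mathbb Z,\ |c|\le4b\Big\},$$
for which a volume bound gives $\ln|\mathcal A|=\Theta(d\ln n)$. A *rule* $j$ proposes a correction $u_{j,t}(z)$ to a forecast $z$ in round $t$. There are four groups of rules.

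| Group | One rule for each | Correction $u_{j,t}(z)$ |
|---|---|---|
| raise | $\ell\in\mathcal A$ | $(\ell(x_t)-z)_+$ |
| local cap | $(S,\ell)\in\mathcal S\times\mathcal A$ | $-\mathbb I\{t\in S\}\,(z-\ell(x_t))_+$ |
| cap | (single rule) | $-(z-U(x_t))_+$ |
| pull | (single rule) | $-b\,\omega(x_t)/(\sqrt m\,\lVert\omega\rVert_m)$, with $0/0=0$ |

Each group has prior mass $1/4$, shared equally among its rules. Denote the prior of rule $j$ by $\pi_j$.

**Algorithm 1** (forecasts $g\in T^m$). Set $w_j=\pi_j$ and $\eta=(11b)^{-2}$. For $t=1,\dots,m$:

1. Let $g_t$ be a zero in $T$ of $\Phi_t(z)=\sum_jw_ju_{j,t}(z)$. If there is none, take the right endpoint of $T$ when $\Phi_t>0$ and the left endpoint when $\Phi_t<0$.
2. For each $j$, with $u=u_{j,t}(g_t)$, multiply $w_j$ by $\exp\big(\eta[u(y_t-g_t)-u^2/2]\big)$.

The third stage compresses the forecasts into a max-affine function.

**Algorithm 2** (the estimator $f_n$).

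1. If $\mathcal C$ is empty, return the constant $y_n$. Otherwise compute $U$ and $\omega$ at $x_1,\dots,x_m$, and run Algorithm 1.
2. Set $\lambda=500\,b^2\ln(4|\mathcal A|)/m$ and $\mathcal P=\{\ell\in\mathcal A:\|(\ell-g)_+\|_m^2\le\lambda\}$.
3. Start from the constant $h_1=y_n-2b$, which lies in $\mathcal P$. For $k<n$, let $h_{k+1}=\max\{h_k,\ell\}$, with $\ell\in\mathcal P$ chosen to minimize $\|(g-h_{k+1})_+\|_m$.
4. Return $f_n=h_{\hat k}$, where $\hat k\in[n]$ minimizes $\|h_k-g\|_m^2+k\lambda$.

Each edge value of the band solves a convex program in the values and subgradients of $f$ on $\mathcal X_n$. Rounding the band outwards by $b/n$ changes only constants in the analysis. Each $\Phi_t$ is piecewise linear, so its zero can be found by sorting breakpoints. The total cost is $n^{O(d^2)}$ arithmetic operations.

## 4 THEORETICAL GUARANTEES

Let $b=C_0(L\rho+\sigma)\sqrt\Lambda$ for a large absolute constant $C_0$, and let $R=b^2\Lambda\ln n$. Define the worst-case rate and the oracle rate by
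$$W_n=R\min\big\{d^2n^{-2/(2+d_{\mathcal X})},\ C_d\,n^{-4/(4+d)}\big\},$$
$$E_n=\inf\Big\{\|f_*-h\|_\mu^2+\frac{RdK}{n}:\ K\ge1,\ h\in\mathcal H_K,\ h\le f_*\ \ \mu\text{-a.s.}\Big\}.$$

**Theorem 4.1.** *Under (1) and (2), with probability at least $1-\gamma$, the output of Algorithm 2 satisfies*
$$\|f_n-f_*\|_\mu^2=O\Big(\sqrt{W_n\min\{W_n,E_n\}}\Big). \tag{4}$$
*On the same event, suppose that regions $Q_1,\dots,Q_N$ cover $\mathcal X_n$, and that $\ell_1,\dots,\ell_N\in\mathcal H_1$ satisfy $\ell_k\le f_*$ on $\mathcal X_n$ and $f_*\le\ell_k+\epsilon$ on $\mathcal X_n\cap Q_k$. Then*
$$\|f_n-f_*\|_\mu^2=O\big(\epsilon^2+Rd^2N/n\big). \tag{5}$$

For $\gamma\le1/2$, $R$ is at most a constant times the factor $R_\mu$ of Balázs (2022, Theorem 4.1). Hence (4) implies the bound $O(d^2n^{-2/(2+d_{\mathcal X})}R_\mu)$ of that theorem, including its dependence on $d$ and its logarithms. It also gives the Lipschitz rate of Kur and Putterman (2022) without a density assumption or knowledge of the design.

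If $f_*\in\mathcal H_K$, then $E_n\le RdK/n$, so
$$\|f_n-f_*\|_\mu^2=\tilde O\big(n^{-1/(2+d_\circ)}\sqrt{K/n}\big). \tag{6}$$
For example, take $d=d_{\mathcal X}=20$ and $K=n^{1/10}$. The bound of Balázs (2022) is $n^{-1/11}$, and the minimax rate over $\mathcal F_L$ is $n^{-1/6}$. A triangulation may need order $n$ simplices, so counting simplices gives no improvement. The bound (6) is $n^{-8/15}$.

### 4.1 Proof of Theorem 4.1

The raise rules bound the underestimation of $f_*$ at the oracle rate, because each hyperplane below $f_*$ can be checked separately. Overestimation cannot be checked one hyperplane at a time. However, the cap keeps it essentially below $\omega$, so its squared norm is controlled by its inner product with $\omega$. The pull bounds this inner product by the corresponding one for underestimation, and the Cauchy–Schwarz inequality then gives the geometric mean.

The proof intersects a bounded number of events, each of probability $1-O(\gamma)$. Rescaling $\gamma$ affects only constants. By (1), the first event is
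$$\|x_i-\mathbb Ex\|\le\frac b{4L}\quad\text{and}\quad|\xi_i|\le\frac b2\qquad\text{for all }i\in[n]. \tag{7}$$
On it, $L$-Lipschitz functions vary by at most $b/2$ over $\mathcal X_n$. Hence $|f_*(x_i)-y_n|\le b$ and $y_i\in T$ for all $i$.

Call a set $Q$ *$\epsilon$-flat* for $f$ if $f(x)+f(2z-x)-2f(z)\le\epsilon$ for all $x,z\in Q$. The following geometric lemma is proved in Appendix A.1.

**Lemma 4.2.** *On (7), there are $\epsilon_0,N_0$ with $\epsilon_0^2+Rd^2N_0/n=O(W_n)$ such that, for every $f\in\mathcal F_L$, the set $\mathcal X_n$ is covered by at most $N_0$ ellipsoids which are $\epsilon_0$-flat for $f$.*

Applying it to $U$ bounds the width of the band.

**Lemma 4.3.** *With probability $1-O(\gamma)$, $f_*\le U\le f_*+\omega$ and $\|\omega\|_m^2=O(W_n)$.*

*Proof.* Given the covariates, $f_*$ violates any one constraint in (3) with probability at most $2e^{-d^2b^2/(4\sigma^2)}$. A union bound and (7) give $f_*\in\mathcal C$, which proves the first claim.

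Condition instead on the unordered pairs $\{x_t,x_{m+t}\}$, whose orders are independent fair coins. By Hoeffding's inequality, a region containing $k$ sample points has fewer than $k/4$ of them in $I$ with probability at most $e^{-k/8}$. Thus we may assume that every $S\in\mathcal S$ has $|S\cap I|\ge|S|/4$ or $|S|=O(d^2\Lambda)$.

Let $Q$ be an ellipsoid which is $\epsilon_0$-flat for $U$, with nonempty index set $S$. For $f\in\mathcal C$ put $D_f=U-f\ge0$. For $x,z\in Q$, convexity gives $2f(z)\le f(x)+U(2z-x)$, and flatness turns this into $D_f(x)\le2D_f(z)+\epsilon_0$. Using this in both directions, any $f,f'\in\mathcal C$ satisfy
$$f'(z)-f(z)=D_f(z)-D_{f'}(z)\ge\tfrac12D_f(x)-2D_{f'}(x)-\tfrac32\epsilon_0.$$
Suppose $|S\cap I|\ge|S|/4$. By (3), the average of the left side over $z=x_i$, $i\in S\cap I$, is at most $2db/\sqrt{|S\cap I|}$. Since $\sup_fD_f(x)=\omega(x)$ and $\inf_{f'}D_{f'}(x)=0$, we obtain $\omega\le3\epsilon_0+8db/\sqrt{|S|}$ on $Q$. In the other case, use that $\omega\le2b$ on $\mathcal X_n$. Either way,
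$$\sum_{i\in S}(\omega(x_i)-3\epsilon_0)_+^2=O(d^2b^2\Lambda).$$
Summing over the cover from Lemma 4.2 gives $\|\omega\|_m^2=O(\epsilon_0^2+N_0d^2b^2\Lambda/n)=O(W_n)$. ∎

Call a raise rule *valid* if $\ell\le f_*$ on $\mathcal X_n$, and a local cap *valid* if $\ell(x_i)\ge f_*(x_i)$ for all $i\in S$. The cap is *valid* if $U\ge f_*$. Write $u_j=(u_{j,t}(g_t))_{t\in[m]}$.

**Lemma 4.4.** *With probability $1-O(\gamma)$, every valid rule satisfies $\|u_j\|_m^2\le500\,b^2\ln(1/\pi_j)/m$, and*
$$\langle\omega,g-f_*\rangle_m\le O\big(b\|\omega\|_m/\sqrt n\big). \tag{8}$$

*Proof.* On (7), the residual $r=y_t-g_t$ and every correction $u$ satisfy $|r|\le4b$ and $|u|\le7b$. The function $u\mapsto e^{\eta(ur-u^2/2)}$ is concave where $|u-r|\le\eta^{-1/2}=11b$, so there it is at most its tangent $1+\eta ru$ at zero. Round $t$ therefore increases the total weight by at most $\eta(y_t-g_t)\Phi_t(g_t)$. This is nonpositive by the choice of $g_t$, because $y_t\in T$. All final weights are thus at most one, which means
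$$\langle u_j,y-g\rangle_m\le\tfrac12\|u_j\|_m^2+121\,b^2\ln(1/\pi_j)/m.$$

Now condition only on the covariates and the responses in $I$. This fixes the rules, and $u_{j,t}(g_t)$ depends only on $\xi_1,\dots,\xi_{t-1}$. Hence $\exp(-am\langle u_j,\xi\rangle_m-a^2\sigma^2m\|u_j\|_m^2)$ has mean at most one. Take $a=1/(4\sigma^2)$. By Markov's inequality and a union bound, with probability $1-\gamma$ all rules satisfy
$$-\langle u_j,\xi\rangle_m\le\tfrac14\|u_j\|_m^2+4\sigma^2\ln\big(1/(\pi_j\gamma)\big)/m.$$
Adding the two bounds, and using $\pi_j\le1/4$ and the choice of $b$, gives
$$\langle u_j,f_*-g\rangle_m\le\tfrac34\|u_j\|_m^2+123\,b^2\ln(1/\pi_j)/m.$$
A valid rule moves $g_t$ towards $f_*(x_t)$ without passing it, so the left side is at least $\|u_j\|_m^2$. This proves the first claim. The pull has $\|u_j\|_m^2\le b^2/m$, which gives (8). ∎

To use the rules, hyperplanes must be rounded to the dictionary. On (7), rounding the coordinates of a slope towards zero changes values on $\mathcal X_n$ by at most $b/(2n)$. Thus every $\ell\in\mathcal H_1$ with $|\ell(x_n)-y_n|\le3b$ has roundings $\ell^\pm\in\mathcal A$ with
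$$\ell-2b/n\le\ell^-\le\ell\le\ell^+\le\ell+2b/n\quad\text{on }\mathcal X_n. \tag{9}$$

Fix $h\in\mathcal H_K$ with $h\le f_*$ on $\mathcal X_n$, and put
$$A=\|f_*-h\|_m^2+RdK/n.$$
Replace each piece with $\ell(x_n)<y_n-2b$ by the constant $y_n-b$, which lies between $\ell$ and $f_*$ on $\mathcal X_n$. Then round all pieces down by (9). The result $h'$ is a maximum of at most $K$ members of $\mathcal A$ with valid raise rules. By Lemma 4.4 they all belong to $\mathcal P$. Moreover,
$$\|f_*-h'\|_m^2+K\lambda\ln n=O(A).$$
The next two lemmas hold on the preceding events, for every such $h$.

**Lemma 4.5.** *$\|(f_*-g)_+\|_m^2=O(A)$ and $\|g-f_*\|_m^2=O(A+\sqrt{AW_n})$.*

*Proof.* Pointwise, $(h'-g)_+^2$ is at most the sum of $(\ell-g)_+^2$ over the pieces $\ell$ of $h'$. Hence
$$\|(f_*-g)_+\|_m\le\|f_*-h'\|_m+\sqrt{K\lambda}=O(\sqrt A).$$
Let $e=(g-f_*)_+$. Lemma 4.3 gives $e\le\omega+(g-U)_+$. Multiplying by $e$ and using $2\alpha\beta\le\alpha^2+\beta^2$,
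$$\|e\|_m^2\le2\langle\omega,e\rangle_m+\|(g-U)_+\|_m^2.$$
The last term is $O(b^2/n)$ because the cap is valid. By (8) and the Cauchy–Schwarz inequality,
$$\langle\omega,e\rangle_m=\langle\omega,g-f_*\rangle_m+\langle\omega,(f_*-g)_+\rangle_m=O\big(\|\omega\|_m\sqrt A\big).$$
The bound on $\|\omega\|_m$ in Lemma 4.3 completes the proof. ∎

**Lemma 4.6.** *$\|f_n-f_*\|_m^2+\hat k\lambda=O(\|g-f_*\|_m^2+A)$.*

*Proof.* Let $F(f)=\|(g-f)_+\|_m^2$. At each data point, the gain from replacing $h_k$ by $\max\{h_k,h'\}$ is attained by a single piece of $h'$. These pieces lie in $\mathcal P$, so the greedy choice satisfies
$$F(h_k)-F(h')\le F(h_k)-F(\max\{h_k,h'\})\le K\big(F(h_k)-F(h_{k+1})\big).$$
Since $F(h_1)\le16b^2$, induction gives $F(h_k)\le F(h')+16b^2e^{-(k-1)/K}$. The definition of $\mathcal P$ gives $\|(h_k-g)_+\|_m^2\le k\lambda$.

Take $k=1+\lceil K\ln n\rceil$. If $k\le n$, the choice of $\hat k$ yields
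$$\|f_n-g\|_m^2+\hat k\lambda\le\|g-h'\|_m^2+16b^2/n+2k\lambda=O(\|g-f_*\|_m^2+A).$$
If $k>n$, then $b^2=O(A)$, and comparison with $h_1$ gives the same bound. The triangle inequality finishes the proof. ∎

Lemma 4.6 controls the size of $f_n$ as well as its fit, so the following standard estimate applies. It is proved in Appendix A.2.

**Lemma 4.7.** *With probability $1-O(\gamma)$, for all $k\ge1$ and $f\in\mathcal H_k$, each of $\|f-f_*\|_\mu^2$ and $\|f-f_*\|_m^2$ is at most an absolute constant times the other, plus $O(k\lambda+b^2\Lambda/n)$.*

*Proof of Theorem 4.1.* Lemmas 4.6 and 4.7 give, for every $h$ as above,
$$\|f_n-f_*\|_\mu^2=O(\|g-f_*\|_m^2+A). \tag{10}$$

For (5), take $h=\max_k\ell_k$, so that $A\le\epsilon^2+RdN/n$. If $\epsilon>b$, the claim follows from $|g-f_*|\le3b$. Otherwise, discard the regions which contain no data. Each remaining $\ell_k+\epsilon$ is within $3b$ of $y_n$ at $x_n$. Rounding it up by (9) gives a valid local cap $j_k$ on the index set of $Q_k$, and pointwise
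$$(g-f_*)_+\le\epsilon+2b/n+\max_k|u_{j_k}|.$$
Since $\ln(1/\pi_{j_k})=O(d^2\ln n)$, Lemma 4.4 gives $\|(g-f_*)_+\|_m^2=O(\epsilon^2+Rd^2N/n)$. Together with the first claim of Lemma 4.5 and (10), this proves (5).

If $Q$ is $\epsilon_0$-flat for $f_*$ and $\ell$ is a tangent plane at $z\in Q$, then for $x\in Q$,
$$f_*(x)-\ell(x)=f_*(x)+\ell(2z-x)-2f_*(z)\le\epsilon_0.$$
Thus (5) and Lemma 4.2 give $\|f_n-f_*\|_\mu^2=O(W_n)$, which is (4) when $E_n\ge W_n$.

When $E_n<W_n$, fix a deterministic $h$ which attains $E_n$ up to a factor of two. Almost surely $h\le f_*$ on $\mathcal X_n$, and Lemma 4.7 gives $A=O(E_n)$. Lemma 4.5 and (10) now give (4). ∎

### 4.2 Structure of $f_*$

Theorem 4.1 also adapts to the dimension of the *gradients*. Suppose that subgradients $\nabla f_*(x)$ can be chosen over the support so that, for every $\delta\le L$, they are covered by $O((L/\delta)^{d_\nabla})$ balls of radius $\delta$. An example with $d_\nabla=k$ is a value function $\max_{u\in[0,1]^k}\{a(u)^\top x+c(u)\}$ with Lipschitz $a$ and $c$.

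For each ball, consider the support points whose subgradient lies in it, and choose one, $z$, whose distance from $\mathbb Ex$ is within $\rho$ of the infimum. At any other such point $x$, the tangent plane at $z$ has error at most
$$(\nabla f_*(x)-\nabla f_*(z))^\top(x-z)\le2\delta\,(2\|x-\mathbb Ex\|+\rho).$$
Taking $\delta=Ln^{-1/(2+d_\nabla)}$ gives $E_n=\tilde O(n^{-2/(2+d_\nabla)})$. Hence
$$\|f_n-f_*\|_\mu^2=\tilde O\big(n^{-1/(2+d_\circ)-1/(2+d_\nabla)}\big).$$

The bound (5) has three further consequences.

* If $\nabla f_*$ is Lipschitz, covering by balls of radius of order $n^{-1/(4+d_{\mathcal X})}$ gives $\tilde O(n^{-4/(4+d_{\mathcal X})})$. Balázs (2022, Section 4.2) needs a modified algorithm for this rate.
* If $f_*$ depends only on an unknown $k$-dimensional projection, cylinders over the ellipsoids of Lemma 4.2 are regions, and they give $\tilde O(n^{-4/(4+k)})$.
* If $f_*$ is affine on each of $N$ full-dimensional simplices covering the support, the error is $\tilde O(N/n)$, as in Kur and Putterman (2022).

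### 4.3 Unknown scale

The proof works for any deterministic $b\ge C_0(L\rho+\sigma)\sqrt\Lambda$. Let $b_*$ be the least such power of two, and let $b_0=L\operatorname{diam}(\mathcal X_n)+\max_{i,j}|y_i-y_j|$. On (7) for $b_*$, we have $b_0\le2b_*$.

Run Algorithm 2 for all powers of two in $[b_0/2,nb_0]$, and add the mean response as a constant candidate. Either $b_*$ is tried, or $b_0<b_*/n$. In the latter case, with probability $1-O(\gamma)$ the constant is within $O(b_*/\sqrt n)$ of $f_*$ on $\mathcal X_n$, so its error is $O(Rd/n)$ by Lemma 4.7.

Now select among these $O(\ln n)$ candidates by least squares on a held-out sample of size $n$. By a subgaussian union bound and the argument of Appendix A.2 for fixed functions, this costs a constant factor and an additive $O(R/n)$. Thus $\rho$, $\sigma$ and $\gamma$ need not be known.

## 5 COMPUTATIONAL LOWER BOUNDS

The results of this section rest on two unproved hardness assumptions.

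**Hypergraph planted clique** (Luo and Zhang, 2020, Conjecture 1). Fix $r\ge2$ and $0<\beta<1/2$. Consider an $r$-uniform hypergraph on $v$ vertices with independent edges of probability $1/2$. No randomized polynomial-time test for a uniformly planted clique of size $\lceil v^\beta\rceil$ has error probabilities which sum to at most $1/2$ for all large $v$.

**Local pseudorandom generators** (Daniely and Vardi, 2021). For every $c>1$ there are $r$ and $P:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $v^c$ independent uniform $r$-tuples $e_i$ of distinct elements of $[v]$, and a hidden uniform $z\in\{0,1\}^v$. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $P(z_{e_i})$ from uniform bits with advantage above $1/3$ for all large $v$.

Let $\mathfrak P(d,s,K)$ be the problems in $\mathbb R^d$ which satisfy (1) and (2) with $L=\rho=1$, $\sigma=3$, $d_{\mathcal X}=s$ and $f_*\in\mathcal H_K$. An estimator *attains* a bound if, for all large $n$, it meets the bound with probability at least $2/3$ on every problem in the class. It may be randomized and need not be convex. Its running time includes evaluating the estimate at a point.

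**Theorem 5.1.** *Fix $s,\zeta>0$.*

*(a) Assume the hypergraph planted clique conjecture, and let $K=\lfloor n^\kappa\rfloor$ with $0<\kappa<s/(2+s)$. There is a fixed $d$ such that no estimator running in time polynomial in $n$ attains $n^{-\zeta}\,n^{-1/(2+s)}\sqrt{K/n}$ on $\mathfrak P(d,s,K)$.*

*(b) Assume local pseudorandom generators, and fix $p>0$. There is a constant $K$ such that no estimator running in time polynomial in $n$ and $d$ attains $d^p\,n^{-\zeta}\,n^{-2/(2+s)}$ on $\bigcup_d\mathfrak P(d,s,K)$.*

The proofs are in Appendix B. Part (a) shows that the exponent in (6) is the best one valid in all fixed ambient dimensions. Part (b) shows that a guarantee like (6) requires a running time which is not jointly polynomial in $n$ and $d$. Both parts use intrinsic dimension in the sense of (2).

## 6 CONCLUSIONS

In every fixed dimension, a polynomial-time max-affine estimator can adapt to both the design and the regression function. Its error is bounded by the geometric mean of the worst-case and oracle rates, and conditionally on hypergraph planted clique this cannot be improved in general. The estimator is a theoretical construction and has not been tested numerically. Since the dimension in Theorem 5.1(a) grows as $\zeta$ decreases, the best polynomial-time exponent in a given small dimension remains open.

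## A Remaining proofs for Theorem 4.1

### A.1 Proof of Lemma 4.2

A ball of radius $\delta$ is $4L\delta$-flat for every $f\in\mathcal F_L$. On (7), $L\max\{\rho_n,\rho\}\le b/2$. Hence (2) allows $\epsilon_0=6bn^{-1/(2+d_{\mathcal X})}$ and $N_0=n^{d_{\mathcal X}/(2+d_{\mathcal X})}$, which gives the first term of $W_n$.

For the second term, rescale so that $f$ is 1-Lipschitz and the ball in (7) is the unit ball $B$. It suffices to cover $B$ by $C_d\epsilon^{-d/2}$ ellipsoids which are $2\epsilon$-flat, for $\epsilon\le1$, and then take $\epsilon=n^{-2/(4+d)}$. This is a functional version of the packing bounds for the regions of Macbeath (1952); see Arya et al. (2022).

Let $V=f+\|\cdot\|^2/2$, and define
$$D(x,v)=V(x+v)+V(x-v)-2V(x),\qquad M_x=\{v:D(x,v)\le\epsilon\}.$$
The set $M_x$ is convex and symmetric, and $(\epsilon/3)B\subseteq M_x\subseteq B$. After subtracting a tangent plane at $x$, we have $0\le V\le\epsilon$ on $x+M_x$. Thus $D(z,v)\le2\epsilon$ whenever $z\pm v\in x+M_x$.

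This has two consequences. First, $x+M_x/3$ is $2\epsilon$-flat for $V$, and hence for $f$. Second, since $D(z,v/2)\le D(z,v)/2$, the condition $z\in x+M_x/2$ implies $M_x/4\subseteq M_z$. Applying the latter twice gives
$$z\in x+M_x/8\quad\Longrightarrow\quad M_x/4\subseteq M_z\subseteq4M_x. \tag{11}$$

By John's theorem there is a centered ellipsoid $J_x$ with $M_x/\sqrt d\subseteq J_x\subseteq M_x$. Choose $z_1,z_2,\ldots\in B$, each outside all earlier sets $z_i+J_{z_i}/3$, until these sets cover $B$. The points are separated, so the process ends after some number $N$ of steps.

With $c=1/(51\sqrt d)$, the sets $z_i+cM_{z_i}$ are disjoint. Indeed, a common point for $i<j$ would give $M_{z_j}\subseteq16M_{z_i}$ by (11), and then $z_j-z_i\in17cM_{z_i}\subseteq J_{z_i}/3$. Using (11) once more,
$$N\le(4/c)^d\int_{2B}\frac{dx}{\operatorname{vol}M_x}. \tag{12}$$

We bound the integral by a logarithmic Laplace change of variables, as in Klartag (2006). Let $\beta(p)$ and $\Sigma_p$ be the mean and covariance of the density proportional to $e^{(p^\top z-V(z))/\epsilon}$. The map $\beta$ is the gradient of a smooth strictly convex function and has Jacobian $\Sigma_p/\epsilon$. Integration by parts gives $\|\beta(p)-p\|\le1$, so $\beta$ is onto by Brouwer's theorem. It is therefore a diffeomorphism of $\mathbb R^d$, with $\beta^{-1}(2B)\subseteq3B$.

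Every isotropic log-concave density lies between $c_d$ and $1/c_d$ on $c_dB$ (Lovász and Vempala, 2007, Theorem 5.14). By convexity, the second differences at the origin of its negative logarithm are then at most one on a ball whose radius depends only on $d$. Undoing the isotropic normalization gives $M_{\beta(p)}\supseteq c_d\Sigma_p^{1/2}B$. Changing variables and applying the Cauchy–Schwarz inequality,
$$\int_{2B}\frac{dx}{\operatorname{vol}M_x}\le C_d\epsilon^{-d/2}\int_{\beta^{-1}(2B)}\sqrt{\det(\Sigma_p/\epsilon)}\,dp\le C_d\epsilon^{-d/2}\sqrt{\operatorname{vol}(3B)\operatorname{vol}(2B)}.$$
Together with (12), this proves the lemma. ∎

### A.2 Proof of Lemma 4.7

Let $\mathcal B$ be the ball in (7), with radius $r_0=b/(4L)$, and let $\Pi$ be the projection onto it. The function $e=f-f_*$ is $2L$-Lipschitz, so (1) gives
$$\|e-e\circ\Pi\|_\mu^2\le4L^2\,\mathbb E(\|x-\mathbb Ex\|-r_0)_+^2\le8L^2\rho^2\exp(-r_0^2/\rho^2)\le b^2/n.$$
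On (7), $e$ and $e\circ\Pi$ agree on the sample. It therefore suffices to compare the two norms of $e\circ\Pi$.

The function $e$ varies by at most $b$ on $\mathcal B$. If $\sup_{\mathcal B}|e|>2b$, the two norms are within a factor of two of each other.

For the remaining $f\in\mathcal H_k$, each piece which is active somewhere on $\mathcal B$ is within $O(b)$ of $f_*$ at the center. These functions thus have an internal $(b/n)$-net, in the supremum norm on $\mathcal B$, whose size has logarithm $O(dk\ln n)$. For each net element, $(e\circ\Pi)^2$ takes values in $[0,4b^2]$. By Bernstein's inequality and a union bound, with probability $1-2^{-k}\gamma$, its empirical and population means are each at most twice the other plus $O(b^2(dk\ln n+\Lambda)/n)$, simultaneously over the net.

Pass from the net to $f$, sum the failure probabilities over $k$, and use $\lambda=\Theta(b^2d\ln n/n)$. ∎

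## B Proof of Theorem 5.1

Constants in this appendix may depend on all fixed parameters. Put $a=s/(2+s)$ and $\delta=n^{-1/(2+s)}$, so that $\delta^{-s}=n\delta^2=n^a$.

In both reductions the covariate is uniform on a list of $N\le n^a$ points of norm $\delta$, and $y\in\{-1,1\}$ has conditional mean $f_*(x)$. For large $n$, (1) holds with $\rho=1$ and $\sigma=3$. The covering number is one for $\epsilon\ge2\delta$, and at most $\delta^{-s}\le(3/\epsilon)^s$ otherwise, so (2) holds too.

### B.1 Part (a)

**Parameters.** Choose $r\ge3$ such that $\tau=(a-\kappa)/(r-1)<\min\{\kappa,\zeta/7\}$. Choose an integer $q>1+8/\zeta$, and let $d=qr$. Suppose that a polynomial-time estimator attains the stated bound in this dimension. Given an $r$-uniform hypergraph on $v$ vertices, set
$$k=\lceil v^{1/2-1/r}\rceil,\qquad n=\lceil v^{1/\tau}\rceil,\qquad J=\Big\lfloor\frac{n^\kappa}{2rv}\Big\rfloor,\qquad N=J\binom vr.$$
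Then $N\le n^a$ and $N=\Theta(n^a)$.

Put the input at a uniform position $j_0\in[J]$, and fill the other positions with independent hypergraphs having planted $k$-cliques. Suppose that the input also has a planted $k$-clique. The $J$ hypergraphs and their cliques $Z_1,\dots,Z_J$ are then i.i.d. and independent of $j_0$.

**The regression problem.** Normalizing a grid on a face of the cube in $\mathbb R^q$ gives $n$ unit vectors at mutual distance $\Omega(n^{-1/(q-1)})$. For large $n$ we can therefore choose unit vectors $c_{j,i}$, for $j\in[J]$ and $i\in[v]$, with pairwise inner products at most $1-n^{-\zeta/4}$.

For $j\in[J]$ and $e=\{i_1<\dots<i_r\}\subseteq[v]$, define the design point $x_{j,e}=\frac{\delta}{\sqrt r}(c_{j,i_1},\dots,c_{j,i_r})$. Write $x^{(l)}$ for the $l$th block of $x$, let $\Delta=\delta n^{-\zeta/4}/\sqrt r$, and put
$$f_*(x)=\max\Big\{-\Delta,\ \max_{j\in[J],\ i\notin Z_j,\ l\in[r]}\big(c_{j,i}^\top x^{(l)}-\delta/\sqrt r\big)\Big\}.$$
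This function has at most $rJv+1\le K$ pieces. It equals $-\Delta$ at $x_{j,e}$ if $e\subseteq Z_j$, and zero at all other design points.

**Simulating the data.** Draw $n$ covariates. With probability $1-o(1)$, every design point occurs at most $2n/N=O(\delta^{-2})$ times. Consider a point which occurs $t$ times, so that $t\Delta^2=O(n^{-\zeta/2})$.

Let $P_0$ be the uniform law on $\{-1,1\}^t$, and $P_1$ the product law with mean $-\Delta$. On the set $G=\{\Delta|\sum_iy_i|\le1/2\}$,
$$P_1(y)/P_0(y)=\prod_i(1-\Delta y_i)\le\exp(1/2).$$
Hoeffding's inequality gives $P_1(G^c)\le\exp(-\Omega(n^{\zeta/2}))$. Thus $P_1'=P_1(\cdot\mid G)$ satisfies $P_1'\le2P_0$ for large $n$.

Draw the $t$ responses at $x_{j,e}$ from $P_1'$ if $e$ is an edge of hypergraph $j$, and from $2P_0-P_1'$ otherwise. Both laws depend only on $\sum_iy_i$, so they can be sampled in polynomial time. Given the cliques, the response blocks are independent, with law $P_1'$ inside a clique and exactly $P_0$ elsewhere. The simulated sample is therefore within $o(1)$ in total variation of a true sample for $f_*$.

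**Recovering the clique.** Run the estimator, and mark $(j,e)$ if the estimate at $x_{j,e}$ is below $-\Delta/2$. With probability at least $2/3-o(1)$, the squared error is at most
$$n^{-\zeta}\delta\,n^{(\kappa-1)/2}=n^{-\zeta}\delta^2n^{(\kappa-a)/2}\le n^{-\zeta}\delta^2v^{-(r-1)/2}.$$
Each misclassified point contributes at least $\Delta^2/(4N)$ to it. Since $n^{\zeta/2}\ge v^{7/2}$, the average number of misclassified points per hypergraph is
$$O\big(v^{(r+1)/2}n^{-\zeta/2}\big)=O(v^{r/2-3}).$$
By the independence of $j_0$ and Markov's inequality, with probability at least $2/3-o(1)$ the input has at most $v^{r/2-2}$ misclassified points.

Each clique vertex lies in $\binom{k-1}{r-1}=\Omega(v^{r/2-3/2})$ clique edges. Hence $Z_{j_0}$ is exactly the set of vertices which lie in more than $v^{r/2-2}$ marked sets of the input.

Accept if this set is a $k$-clique. A hypergraph without a planted clique contains a $k$-clique with probability at most $\binom vk2^{-\binom kr}=o(1)$. The two error probabilities thus sum to at most $1/3+o(1)$, contradicting the conjecture. ∎

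### B.2 Part (b)

Choose an integer $c>\max\{1,a(p+1)/\zeta\}$, take $r$ and $P$ from the assumption, and let $K=2^r+1$. Suppose that an estimator as in (b) exists. Given $N=v^c$ tuples $e_i$ and challenge bits $\beta_i$, set
$$n=\lceil N^{1/a}\rceil,\qquad d=rv,\qquad\Delta=\delta/(r\sqrt v).$$
Encode a tuple $e$ by the point $x_e$ which concatenates the standard basis vectors of its $r$ entries, scaled by $\delta/\sqrt r$. Generate each observation by drawing $i\in[N]$ uniformly and returning $x_{e_i}$ with a random sign of mean $\Delta\beta_i$. Run the estimator and guess each $\beta_i$ by thresholding the estimate at $\Delta/2$. Accept if at least $3N/4$ guesses are correct.

Suppose first that $\beta_i=P(z_{e_i})$. For $\alpha\in\{0,1\}^r$, let $w_\alpha$ have entry $\mathbb I\{z_j=\alpha_l\}/\sqrt{rv}$ in position $j$ of block $l$. Then $\|w_\alpha\|\le1$, and $w_\alpha^\top x_e/\Delta$ counts the coordinates on which $z_e$ agrees with $\alpha$. Thus
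$$f_*(x)=\max\Big\{0,\ \max_{\alpha:P(\alpha)=1}\big(w_\alpha^\top x-(r-1)\Delta\big)\Big\}$$
belongs to $\mathcal H_K$ and satisfies $f_*(x_{e_i})=\Delta\beta_i$. With probability at least $2/3$, the squared error is at most
$$d^pn^{-\zeta}\delta^2=O(v^{p+1}n^{-\zeta})\Delta^2=o(\Delta^2),$$
and the test accepts.

Suppose instead that the bits are uniform. Given the tuples and the sampled indices, each response has Kullback–Leibler divergence at most $\Delta^2$ from a fair sign. The responses therefore carry at most $n\Delta^2=O(N/v)$ nats of information about $\beta$. Any fixed guess is correct in $3N/4$ positions with probability at most $e^{-N/8}$. By Fano's inequality, the test accepts with probability at most $8(n\Delta^2+\ln2)/N=o(1)$.

The advantage is at least $2/3-o(1)$, contradicting the assumption. ∎
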